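\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Maximum Priority Matchings\\ for All Rankings of the Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum priority matching depends on how the vertices are divided into classes
and on how the classes are ranked. This paper fixes the $k$ classes and asks how
many edges of an $n$-vertex graph must be kept, if each of the $k!$ rankings is to
retain one of its maximum priority matchings. We show that $c_kn$ edges always
suffice, where $c_k=\frac{h}{k+h}\binom{k}{h}$ and $h=\lceil k/2\rceil$.
Some bipartite graphs need $(1-o(1))c_kn$ edges, provided that
$k\le\log_2 n-\gamma\sqrt{\log n\log\log n}$ for a constant $\gamma$.
Once $\binom kh$ suitable rankings have been solved, any other can be solved in
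$O(kn)$ time.
\end{abstract}

Turner~\cite{turner-a} studied matchings in graphs whose vertices are divided into
ranked classes. A {\sl maximum priority matching} matches as many vertices of the
first class as possible, subject to that as many of the second, and so on.
In~\cite{turner-b} he showed how to find one in $O(kmn^{1/2})$ time in a bipartite
graph with $n$ vertices, $m$ edges and $k$ classes. The problem is a form of
vertex-weighted matching, which Spencer and Mayr~\cite{sm84} solve in
$O(mn^{1/2}\log n)$ time.

Suppose that the graph and its classes stay the same while the ranking changes, as
when a scheduler lets different kinds of jobs take turns at the top. Does a small
number of classes allow us to discard most of the edges once and for all? Call a
spanning subgraph of $G$ a {\sl preserver} if, for each of the $k!$ rankings, it
contains a maximum priority matching of $G$. This paper determines the worst-case
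size of a smallest preserver, including the leading constant, for $k$ up to nearly
$\log n$. (All logarithms are binary.) Let
\[
h=\lceil k/2\rceil,\qquad w_k=\binom{k}{\lceil k/2\rceil},\qquad
c_k=\Bigl(\frac1{w_k}+\frac1{w_{k-1}}\Bigr)^{-1}=\frac{h}{k+h}\,w_k .
\]
For $k=1,\ldots,6$ the values of $c_k$ are
$\frac12,\frac23,\frac65,2,\frac{15}4,\frac{20}3$. In general
$w_k/3\le c_k\le w_k/2$, so $c_k=\Theta(2^k/\sqrt k)$.
Every graph, bipartite or not, has a preserver with at most $c_kn$ edges
(Theorem~\ref{upper}). Some bipartite graphs require $(1-o(1))c_kn$ edges whenever
$k\le\log n-\gamma\sqrt{\log n\log\log n}$, where $\gamma$ is a constant
(Theorem~\ref{lower}). In particular, fewer than $\log n$ classes can force
$n^{2-o(1)}$ edges. This range of $k$ is close to the largest possible, since $c_kn$
exceeds $\binom n2$ by the time $k$ reaches $\log n+O(\log\log n)$. The same graphs
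give lower bounds for arbitrary encodings, and for subgraphs that are allowed a small
error.

The question appears to be new. The closest subgraphs in the literature are the
matching covers of Goel, Kapralov and Khanna~\cite{gkk12} and the semi-matching
skeletons of Konrad and Ros\'en~\cite{kr13}, studied further
in~\cite{abllw25,hmt26}. These serve arbitrary sets of vertices approximately,
whereas a preserver must serve the unions of $k$ given sets exactly. Assadi, Khanna,
Li and Tannen~\cite{aklt16} consider summaries that answer queries about unions of
$k$ given sets. They use the subsets of size $k/2$ to prove a lower bound of
$\min\{2^{\Omega(k)},\Omega(n)\}$ bits for a coverage query. We use the same subsets,
but need a bound in which the dependences on $k$ and $n$ multiply. For this we borrow
the idea of translating a grid by vectors in convex position, which goes back to
Behrend~\cite{be46} and is standard for distance and reachability
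preservers~\cite{ce06,ab18}.

\medskip
We begin by restating the problem without rankings. For a set $S$ of vertices, let
$r_G(S)$ be the largest number of vertices of $S$ matched by a matching of $G$, and
call a matching that attains this number {\sl $S$-optimal}. Augmenting a matching
never leaves a matched vertex unmatched, so some $S$-optimal matching has maximum
size. For $I\subseteq\{1,\ldots,k\}$, let $S_I$ be the union of the classes indexed
by $I$.

Let $U_1\subseteq\cdots\subseteq U_t$ be sets of vertices, and for each $j$ let $M_j$
be a $U_j$-optimal matching of maximum size. These matchings can be merged. Start with
$M=M_1$ and carry out the following step for $j=2,\ldots,t$.
\begin{quote}
Form the symmetric difference of $M$ and $M_j$. On every path component whose
$M$-unmatched end lies in $U_j$ and whose other end does not, replace the edges of
$M$ by those of $M_j$.
\end{quote}
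Both matchings have maximum size, so every path component has even length. One of
its ends is matched only by $M$ and the other only by $M_j$. All remaining vertices
have the same status in both matchings. After the step, $M$ matches at least as many
vertices of $U_j$ as $M_j$ does on each path, so $M$ is $U_j$-optimal. Its size is
unchanged, and no vertex of $U_j$ has become unmatched, so it is still optimal for the
earlier sets. These paths are the even-length augmenting paths of~\cite{turner-b},
found here without a search. We have proved the following known consequence of the
matroid structure of matchings~\cite{ef65}.

\begin{lemma}\label{chain}
For every chain of vertex sets in a graph, some maximum size matching is optimal for
all sets in the chain.
\end{lemma}

A {\sl prefix} of a ranking is the set of its first $j$ classes, for some $j$. By
Lemma~\ref{chain}, the maximum priority matchings for a ranking are exactly the
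matchings that are $S_I$-optimal for all of its prefixes $I$. Every $I$ is a prefix
of some ranking. Applying the lemma in a spanning subgraph $H$ as well, we see that
\begin{equation}\label{ranks}
\text{$H$ is a preserver if and only if $r_H(S_I)=r_G(S_I)$ for all $I$.}
\end{equation}

The subsets of a $k$-element set can be partitioned into $w_k$ chains~\cite{btk51}.
For each chain, choose a ranking whose prefixes include the chain, and store a maximum
priority matching for it. Also record, for each $I$, which chain contains it. Given a
new ranking, look up the stored matching for each of its $k$ nonempty prefixes and
merge these as above. Each step takes $O(n)$ time. This gives the following result, in
which we assume that $k\le n$ and that a machine word can hold a vertex name or a
$k$-bit set.

\begin{theorem}\label{table}
For any graph with $k$ classes, $w_k$ maximum priority matching computations yield a
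table of $O(w_kn)$ words, from which a maximum priority matching for any ranking can
be found in $O(kn)$ time.
\end{theorem}

The stored matchings form a preserver with at most $w_kn/2$ edges. The next theorem
shows that deleting redundant edges, in any order, brings the number down to at most
$c_kn$.

\begin{theorem}\label{upper}
In any graph with $n$ vertices and $k$ classes, every inclusion-minimal preserver has
maximum degree at most $w_k$ and has at most $c_kn$ edges.
\end{theorem}

\begin{proof}
Let $H$ be a minimal preserver. All matchings in this proof are matchings of $H$.
Call an edge {\sl essential} for $I$ if it belongs to every $S_I$-optimal matching.
By~(\ref{ranks}) and minimality, every edge of $H$ is essential for some $I$. By
Lemma~\ref{chain}, the edges that are essential for the members of one chain all lie
in one matching. Hence $H$ is a union of $w_k$ matchings, and its degrees are at most
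$w_k$.

Let $D$ be the set of vertices that some maximum size matching leaves unmatched.
Consider a vertex $u\in D$ in class $i$, and a set $I$ with $i\notin I$. Apply
Lemma~\ref{chain} to $S_I\subseteq V\setminus\{u\}$, where $V$ is the vertex set.
Since $u\in D$, a maximum size matching that is optimal for $V\setminus\{u\}$ leaves
$u$ unmatched. So no edge at $u$ is essential for $I$. Thus every edge at $u$ is
essential for a set that contains $i$. Those sets can be partitioned into $w_{k-1}$
chains, so $u$ has degree at most $w_{k-1}$.

Let $A$ be the set of vertices outside $D$ with a neighbor in $D$, and let
$C=V\setminus(A\cup D)$. By the Gallai--Edmonds theorem~\cite{lp86}, every maximum size
matching matches each vertex of $A$ to a vertex of $D$ and contains a perfect matching
of $H[C]$. Fix one perfect matching $P$ of $H[C]$. Substituting $P$ into a maximum size
matching does not change the set of matched vertices. So every essential edge that
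touches $C$ belongs to $P$, and the vertices of $C$ have degree $1\le w_{k-1}$. Every
other edge of $H$ lies in a maximum size matching and therefore has an end in $D$.

Thus each edge of $H$ has one end of degree at most $w_{k-1}$ and another of degree at
most $w_k$, and
\[
n\;\ge\sum_{\{u,v\}\in E(H)}\Bigl(\frac1{\deg u}+\frac1{\deg v}\Bigr)\;\ge\;
\frac{|E(H)|}{c_k}.\qedhere
\]
\end{proof}

\medskip
We now construct bipartite graphs that nearly meet this bound. Call the vertices on
the two sides {\sl clients} and {\sl servers}. From here on, $I$ and $J$ denote subsets
of $\{1,\ldots,k\}$ with exactly $h$ elements; there are $w_k$ of them. Given $I$, a
client is {\sl active} if its class is in $I$. The plan is to place clients and servers
on a grid and to associate a translation of the grid with each $I$. Small gadgets along
the boundary will claim the servers that lie outside the translated grid. Convexity will
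then force all the active clients of the grid to follow the translation.

Let $N$ be a positive integer, to be chosen later, and let $q=hN$. A {\sl team} is a set
of $kN$ clients, $N$ from each class. For every $I$, a team has exactly $q$ active
clients. A {\sl bundle} is a set of $q$ servers. The classes of the servers will not
matter, so we put them all in class~1.

Choose an integer $b$ with $1\le b\le k$, and let $d=\lceil k/b\rceil$ and $R=2^b$. Cut
the characteristic vector of $I$ into $d$ fixed blocks of at most $b$ bits, and read each
block as a binary number. This gives a vector $\alpha_I\in\{0,\ldots,R-1\}^d$ that
determines $I$. Define a vector in $\mathbb Z^{d+1}$ and a linear function on
$\mathbb Z^{d+1}$ by
\[
a_I=(\alpha_I,\|\alpha_I\|^2),\qquad
\psi_I(z)=z_{d+1}-2\,\alpha_I\cdot(z_1,\ldots,z_d).
\]
Observe that
\begin{equation}\label{convex}
\psi_I(a_J-a_I)=\|\alpha_J-\alpha_I\|^2\ge1\qquad\text{for }J\ne I.
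\end{equation}
Let $s_1=\cdots=s_d=R$ and $s_{d+1}=dR^2$, so that coordinate $j$ of $a_I$ lies in
$[0,s_j)$. For an integer $L\ge d+1$, also to be chosen later, let
\begin{eqnarray*}
X&=&\{x\in\mathbb Z^{d+1}\;|\;0\le x_j<Ls_j\text{ for all }j\}\\
Y&=&\{y\in\mathbb Z^{d+1}\;|\;0\le y_j<(L+1)s_j\text{ for all }j\}\\
Y_0&=&\{y\in\mathbb Z^{d+1}\;|\;s_j\le y_j<Ls_j\text{ for all }j\}.
\end{eqnarray*}
Then $Y_0\subseteq X+a_I\subseteq Y$ for every $I$, and
\begin{equation}\label{boundary}
|Y\setminus Y_0|=\bigl((1+1/L)^{d+1}-(1-1/L)^{d+1}\bigr)|X|
\le\frac{3(d+1)}{L}|X|\le\frac{6k}{L}|X|.
\end{equation}

For $y\in Y$, let $\phi_y(I)$ be 1 if $y\notin X+a_I$ and 0 otherwise. We regard $\phi_y$
as a function of $k$ Boolean variables, where variable $i$ is true when $i\in I$. A
{\sl monotone formula} is built from these variables and the constants 0 and 1, using
$\vee$ and $\wedge$. Its size is its number of leaves and connectives.

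\begin{lemma}\label{formula}
There is a bound $g=(2k)^{O(1)}$, independent of $b$, $L$ and $y$, such that each $\phi_y$
agrees with a monotone formula of size at most $g$ on all $h$-element sets.
\end{lemma}

\begin{proof}
Multiplying two $O(k)$-bit numbers, adding up to $k$ of them, and comparing two of them can
all be done by circuits with fan-in two and depth $O(\log 2k)$~\cite{we87}. To evaluate
$\phi_y$, compute $a_I$ and compare each coordinate $j$ with two constants, which can be
taken from $[0,s_j]$. This gives a circuit of depth $O(\log 2k)$, and hence a formula of
size $(2k)^{O(1)}$ with negations only on variables. The negations can be removed by a
device of Berkowitz (see~\cite{we87}). When $|I|=h$, variable $i$ is false exactly when at
least $h$ of the other variables are true. Valiant~\cite{va84} proved that the majority
function has monotone formulas of polynomial size, and fixing some inputs to constants gives
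the same for every threshold.
\end{proof}

Next we turn formulas into graphs. A {\sl gadget} for a Boolean function $\phi$ is a
bipartite graph with a distinguished bundle, its {\sl root}, and the following property. For
each $I$ there is a number $\mu(I)$ such that, when any $t$ servers of the root are deleted
($0\le t\le q$), the largest number of active clients that can be matched is
$\mu(I)-t\,\phi(I)$. So the gadget can use all of its root when $\phi(I)=1$ and needs none of
it when $\phi(I)=0$.

\begin{lemma}\label{gadget}
A monotone formula of size at most $g$ has a gadget with at most $2gkN$ vertices.
\end{lemma}

\begin{proof}
To {\sl join} two sets means to add all edges between them. For the constant 0, take a root
alone. For the constant 1, join a root to a team. For variable $i$, join a root to $q$ clients
of class $i$. These are gadgets. Now suppose that we have disjoint gadgets for two
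subformulas. Fix $I$, and write $\phi_1,\phi_2$ and $\mu_1,\mu_2$ for their values at $I$.

For the disjunction, identify the two roots. If $t_1$ of the $q-t$ remaining root servers are
allotted to the first gadget and the other $t_2$ to the second, the number of active clients
that can be matched is
\[
\mu_1-(q-t_1)\phi_1+\mu_2-(q-t_2)\phi_2 .
\]
The maximum over all allotments is $(q-t)\max\{\phi_1,\phi_2\}$ plus a term independent
of~$t$, as required.

For the conjunction, add a new root and a new team, and join the team to the new root and to
both old roots. Suppose that $t_0$ active clients of the team are matched to the new root, and
$t_1,t_2$ to the old ones. Here $t_0\le q-t$ and $t_0+t_1+t_2\le q$. The number of active
clients that can be matched is then
\[
\mu_1+\mu_2+t_0+t_1(1-\phi_1)+t_2(1-\phi_2).
\]
Its maximum is $\mu_1+\mu_2+q-t$ if $\phi_1=\phi_2=1$, and $\mu_1+\mu_2+q$ otherwise.

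Each leaf or connective contributes at most $2kN$ vertices.
\end{proof}

The graph $G$ has a team $T_x$ for each $x\in X$ and a bundle $B_y$ for each $y\in Y$. Each
$B_y$ is the root of its own gadget for $\phi_y$. For $y\in Y_0$ we have $\phi_y=0$, and the
gadget is $B_y$ alone. The edges outside the gadgets are those of the matchings
\begin{eqnarray*}
P_{x,I}&=&\text{an arbitrary perfect matching between $T_x\cap S_I$ and $B_{x+a_I}$}\\
P_I&=&\textstyle\bigcup_{x\in X}P_{x,I}.
\end{eqnarray*}
Each $P_I$ is a matching with $q|X|$ edges. These $w_k$ matchings are edge-disjoint, because
the vectors $a_I$ are distinct.

\begin{lemma}\label{forced}
Let $\theta\ge0$. A matching $M$ of $G$ that matches at least $r_G(S_I)-\theta$ vertices of
$S_I$ contains all but at most $3LdR^2\theta$ edges of $P_I$. In particular, every
$S_I$-optimal matching contains $P_I$.
\end{lemma}

\begin{proof}
If one matching of a bipartite graph covers a set of clients and another covers a set of
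servers, then a single matching covers both sets~\cite{md58}. So the clients and the servers of
$S_I$ can be optimized simultaneously. It follows that the number of active clients matched by
$M$ is within $\theta$ of the largest possible.

Let $Q_1$ be the set of active clients in the teams $T_x$, and let $Q_2$ be the union of the
bundles $B_y$ with $y\in X+a_I$. Both sets have $q|X|$ elements. Call an edge of $M$ {\sl good}
if it joins $Q_1$ to $Q_2$. Let $t_y$ be the number of edges of $M$ between $Q_1$ and $B_y$, and
let $\mu_y$ be the value $\mu(I)$ of the gadget at $y$. The number of active clients matched by
$M$ is at most
\[
\sum_{y\in Y}\bigl(t_y+\mu_y-t_y\phi_y(I)\bigr)=\sum_{y\in Y}\mu_y+\sum_{y\in X+a_I}t_y ,
\]
and the last sum counts the good edges. On the other hand, $P_I$ uses only bundles with
$\phi_y(I)=0$, so it extends to a matching that matches $\sum_y\mu_y+q|X|$ active clients.
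Hence there are $q|X|-\theta'$ good edges, where $0\le\theta'\le\theta$.

For each $x\in X$, give the value $\psi_I(x)$ to the active clients of $T_x$ and to the servers
of $B_{x+a_I}$. The total value of $Q_1$ equals that of $Q_2$, and any two values differ by at
most
\[
(LdR^2-1)+2d\cdot R\cdot LR=3LdR^2-1 .
\]
Along a good edge that belongs to $P_J$, the value of the server minus the value of the client
is $\psi_I(a_J-a_I)$. This is 0 if $J=I$, and at least 1 otherwise, by~(\ref{convex}). The sum
of these differences over all good edges equals the total value of the $\theta'$ clients of
$Q_1$ that the good edges miss, minus that of the $\theta'$ servers of $Q_2$ that they miss. So
at most $(3LdR^2-1)\theta'$ good edges lie outside $P_I$, and
$|M\cap P_I|\ge q|X|-3LdR^2\theta'$.
\end{proof}

It remains to choose the parameters. Given $0<\delta<1/3$, let $L=\lceil12gk/\delta\rceil$.
By~(\ref{boundary}) and Lemmas~\ref{formula} and~\ref{gadget}, the gadgets at the points of
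$Y\setminus Y_0$ have at most $\delta kN|X|$ vertices in all, including their roots. So $G$ has
at most $(1+\delta)(k+h)N|X|$ vertices. Let $n_0=4k|X|/\delta$. For any $n\ge n_0$, take
\[
N=\left\lfloor\frac{n}{(1+\delta)(k+h)|X|}\right\rfloor
\]
and add isolated vertices until there are exactly $n$. The fraction is at least $1/\delta$, so
rounding reduces it by a factor no smaller than $1-\delta$. Consequently
\begin{equation}\label{count}
\sum_I|P_I|=w_khN|X|\ge\frac{1-\delta}{1+\delta}\,c_kn\ge(1-2\delta)c_kn .
\end{equation}
To estimate $n_0$, let $\lambda=\log(2k/\delta)$. We have $|X|=L^{d+1}dR^{d+2}$, with
$\log L=O(\lambda)$, $d\le2k/b$ and $(d+2)b\le k+3b$. Therefore
\begin{equation}\label{size}
\log n_0\le k+O(b+k\lambda/b).
\end{equation}

The freedom in the choice of the matchings $P_{x,I}$ lets us bound more than subgraphs. For
given $n$ and $k$, an {\sl encoding} assigns a bit string to each graph with $k$ classes on the
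vertices $1,\ldots,n$. From this string and a ranking alone, a deterministic decoder must return
a maximum priority matching of the graph.

\begin{theorem}\label{lower}
There is a constant $\gamma$ such that the following hold for all sufficiently large $n$ and all
$k$ with $1\le k\le\log n-\gamma\sqrt{\log n\log\log n}$.
\begin{itemize}
\item[(a)] Some bipartite graph with $n$ vertices and $k$ classes has no preserver with fewer than
$(1-2/\log n)\,c_kn$ edges.
\item[(b)] The least possible worst-case length of an encoding is
\[
c_kn\bigl(\log n-k\pm O(\sqrt{\log n\log\log n})\bigr)
\]
bits, both for bipartite graphs and for all graphs.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\delta=1/\log n$ and $b=\min\{k,\lceil\sqrt{k\lambda}\,\rceil\}$. Then
$\lambda=O(\log\log n)$, and~(\ref{size}) gives
\[
\log n_0\le k+O(\sqrt{k\lambda}+\lambda)\le k+O(\sqrt{\log n\log\log n}).
\]
So $n\ge n_0$ if $\gamma$ is large enough. By~(\ref{ranks}) and Lemma~\ref{forced}, a preserver of
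$G$ contains every $P_I$, and (a) follows from~(\ref{count}).

There are $(q!)^{w_k|X|}$ ways to choose the matchings $P_{x,I}$. For a ranking with prefix $I$,
the decoder's answer contains $P_I$, which consists of its edges at the active clients of the teams
$T_x$. So different choices need different strings, and some string has length at least
$w_k|X|\,q\log(q/e)-1$. Since $q\ge N\ge\lfloor n/(\delta n_0)\rfloor\ge en/n_0$ for large $n$, we
have $\log(q/e)\ge\log n-\log n_0\ge0$. Together with~(\ref{count}), this gives the lower bound
in~(b).

For the upper bound, write down the classes and a minimal preserver. The classes take
$O(n\log2k)$ bits. By Theorem~\ref{upper}, the preserver is a set of at most $c_kn$ of the
$\binom n2$ pairs of vertices, and there are at most $(en/(2c_k))^{c_kn}$ such sets. Since
$c_k\ge2^k/(3k+3)$, the total is at most $c_kn(\log n-k+O(\log2k))$ bits.
\end{proof}

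Part (b) shows that, with $O(\log n)$-bit words, the table of Theorem~\ref{table} has optimal size
to within a constant factor whenever $k\le(1-\eta)\log n$ for a fixed $\eta>0$. A smaller block
length $b$ shows that the constant $c_k$ also survives an error that is polynomially small in $k$,
provided that $n$ is at least a suitable power of $2^k$.

\begin{theorem}\label{approx}
There is a constant $\beta$ with the following property. Let $k\ge1$, $0<\delta<1/3$,
$\varepsilon=(\delta/(2k))^\beta$ and $n\ge(2^k/\delta)^\beta$. Then there is a bipartite graph $G$
with $n$ vertices and $k$ classes, such that every subgraph $H$ with
$r_H(S)\ge r_G(S)-\varepsilon n$ for all unions $S$ of classes has at least $(1-3\delta)c_kn$ edges.
\end{theorem}

\begin{proof}
Take $b=\min\{k,\lceil\lambda\rceil\}$. By~(\ref{size}),
$\log n_0=O(k+\lambda)=O(\log(2^k/\delta))$. Also $R\le4k/\delta$, so $LdR^2=(2k/\delta)^{O(1)}$.
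For large enough $\beta$ we therefore have $n\ge n_0$ and $9LdR^2\varepsilon\le\delta$. By
Lemma~\ref{forced} with $\theta=\varepsilon n$, the subgraph $H$ omits at most $\delta n/3$ edges of
each $P_I$. That is at most $\delta w_kn/3\le\delta c_kn$ edges in all, and~(\ref{count}) completes
the proof.
\end{proof}

Thus no bound of the form $(k/\varepsilon)^{O(1)}n$ holds for subgraphs that preserve the matched
count of every prefix to within a factor $1-\varepsilon$. Theorem~\ref{approx} does not settle the
case of a fixed $\varepsilon$. We do not know whether $k^{f(\varepsilon)}n$ edges then suffice for
some function $f$.

\end{document}
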